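# On the Exact High-Power Cost of Differential Privacy for Linear Aggregation with Multiple Base Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise differential privacy requires when $N$ users sum $d$-dimensional gradients over a wireless network whose base stations all collude with the server. The users are honest, share no keys and know the channel. The adversary sees the received signals without receiver noise.

For every channel and schedule that gives each user at least $d$ signal dimensions, a maximum over partitions of the users defines integers $1\le\kappa_1\le\dots\le\kappa_d\le N$. Consider arbitrary non-interactive encoders, an unbiased linear combiner and the limit of large transmit power. We prove that the optimal weighted squared error is that of a trusted server, with the $j$th most important direction charged $\kappa_j$ times. This is exact for zero-concentrated differential privacy (zCDP) calibrated to the change in the query. For ordinary $\rho$-zCDP it holds within a factor $1-\rho$.

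For $\rho\le d$, large databases and high power, the same partition formula also gives the minimax error of arbitrary interactive protocols, up to a constant factor in error and a logarithmic factor in bandwidth. We evaluate the formula for cellular networks and derive error bounds for strongly convex federated learning.

## I. Introduction

In wireless Federated Learning (FL), users send gradients to base stations that they may not trust. Differential Privacy (DP) protects their data at the cost of added noise. A trusted server would add this noise once. If each of $N$ users adds its own, the variance is $N$ times larger. A loss of this order is unavoidable when every message is individually visible [2], [3].

Tavangaran et al. [1] studied this cost in a system with multiple base stations. They separate the users of a cell by resource blocks, let every user add noise, and treat inter-cell interference as a limit on the communication rate. They then search for locally optimal schedules and noise levels. Behind their optimization problem lies a more basic question: what is the least noise that a given multi-cell network permits?

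Superposition at a single receive antenna removes the factor $N$ [4], [5]. Liu, Yan and Zhang [6], the work closest to ours, showed that a curious server with several antennas learns more, and gave a suboptimal alternating design. Later multi-antenna and cell-free analyses trust the base station [7] or let the adversary see only the combined signal [8]. Correlated noise can protect the users and cancel in the sum [9], [10], but the correlation must be arranged beforehand. To our knowledge, the optimal keyless error against colluding receivers was not known for general channels.

We answer the question for honest users who know the channel. The answer is governed by one function $\varphi$, which measures how the signal spaces of groups of users overlap.

- Theorem 1 gives the exact high-power error of unbiased linear combining, for every quadratic loss and for arbitrary non-interactive encoders. Exactness holds under calibrated zCDP, and ordinary zCDP changes the value by a factor of at most $2\rho/(e^{2\rho}-1)$.
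- Theorems 2 and 3 show that, for $\rho\le d$, large databases and high power, $\varphi$ also controls arbitrary interactive protocols. The gap is a constant factor in error and a logarithmic factor in bandwidth.
- Corollary 1 evaluates the noise multiplier. The schedules of [1] force the multiplier $N$. On a static channel, one block shared by all users gives the rank of the channel matrix. Two shared blocks give the multiplier $1$ if the cells are connected by interference, each has an interior user, and each user reaches at most two base stations.
- Theorem 4 transfers these bounds to smooth, strongly convex learning.

Our scheme combines null-space artificial noise [11], Lovász's theorem on generic hyperplane sections [12], [13], and the Kiefer–Wolfowitz argument from optimal design [14]. The $\chi^2$ method for unbiased private estimators appears in [15]. Similar partition formulas occur in secret key agreement [16], [17] and in the dimension of amoebas [18]. Our general converse reveals a decoupling variable in the spirit of Wyner [19] and uses group privacy as in [20]. Packing digits into one channel symbol is known from [21].

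*Notation:* $[N]=\{1,\dots,N\}$, norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. The column space of $A$ is $\operatorname{col}A$. Logarithms are natural.

## II. System Model

### A. Differential Privacy Model

User $i\in[N]$ holds $K_i\ge2$ samples, and $K=\sum_iK_i$. In one round, each sample yields a vector in $\mathbb R^d$ of norm at most $L$, namely its gradient. The *query* $g_i$ is the sum of the vectors of user $i$. The server wants $g=\sum_ig_i$.

Two collections of databases are *adjacent* if they differ in one sample of one user $i$. Then $\|g_i-g_i'\|\le\Delta:=2L$.

**Definition 1.** A protocol is $\rho$-zCDP if, for all adjacent inputs and all $\alpha>1$, the Rényi divergence $D_\alpha$ between the adversary's views is at most $\alpha\rho$. It is *calibrated* $\rho$-zCDP if this divergence is at most $\alpha\rho\|g_i-g_i'\|^2/\Delta^2$.

The two notions coincide for linear schemes with additive Gaussian noise. We use three standard facts from [20]: zCDP is preserved by post-processing, its parameters add under adaptive composition, and changing $k$ samples costs at most $k^2\rho$.

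Our benchmark is the squared error of the Gaussian mechanism run by a trusted server:
$$\mathcal E_c=\frac{d\Delta^2}{2\rho}.$$

### B. Wireless Model

On symbol $t\in[n]$, the base stations jointly receive
$$y_t=\sum_iH_{i,t}x_{i,t}+z_t,\qquad z_t\sim\mathcal N(0,N_0I).$$
The noises are independent, $N_0>0$, and $\mathbb E\|x_{i,t}\|^2\le P$ for every input. The real matrices $H_{i,t}$ are known to everyone and are not all zero. A user that is not scheduled on symbol $t$ has $H_{i,t}=0$. Complex fading is covered by separating real and imaginary parts.

**Assumption 1.** The adversary sees every $y_t$, every noiseless signal $y_t-z_t$, and everything public. The users follow the protocol, have independent private randomness, and do not collude with the adversary.

We give no privacy credit for receiver noise because the adversary owns the receivers. Unlike the local guarantee in [1], ours relies on the users being honest.

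Stack the $y_t$ into a vector $y$. User $i$ can produce any noiseless signal in the subspace $\mathcal A_i=\bigoplus_t\operatorname{col}H_{i,t}$. For a set $\mathcal B$ of users, put
$$\mathcal A_{\mathcal B}=\sum_{i\in\mathcal B}\mathcal A_i,\qquad r(\mathcal B)=\dim\mathcal A_{\mathcal B},\qquad r_{\min}=\min_ir(\{i\}).$$

### C. Aggregation Model

In a general *protocol*, $x_{i,t}$ may depend on the database and randomness of user $i$, on $y_1,\dots,y_{t-1}$, and on earlier public information. Public randomness and finitely many noiseless public messages from any party are free. The output $\hat g$ is any function of $y$ and the public information. Its *error* is the supremum of $\mathbb E\|\hat g-g\|^2$ over all databases.

In a *linear-combining scheme*, each user computes its whole transmission from its query and private randomness by an arbitrary map. The output is $\hat g=U^\top y$ for a fixed matrix $U$, and it must be unbiased. This is two-level aggregation: each base station forwards a linear function of its samples, and the main server adds the results. Unbiasedness requires $d\le r_{\min}$.

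## III. Error Analysis

For a partition $\mathcal P$ of $[N]$ into nonempty parts, define the *overlap*
$$\delta(\mathcal P)=\sum_{\mathcal B\in\mathcal P}r(\mathcal B)-r([N])\ge0.$$
It counts the signal dimensions in which the parts can cancel one another at all receivers. Define
$$\varphi(x)=\max_{\mathcal P}\{x|\mathcal P|-\delta(\mathcal P)\},\qquad \kappa_j=\varphi(j)-\varphi(j-1),\qquad \bar\kappa(x)=\frac{\varphi(x)}{x}.$$
Let $c$ be the largest number of parts in a partition with zero overlap. The function $\varphi$ is convex, $\varphi(0)=0$, and its slopes for $x\ge0$ lie in $[c,N]$. Hence the $\kappa_j$ are integers with
$$1\le c\le\kappa_1\le\kappa_2\le\dots\le N.$$
The value $\varphi(j)$ comes from a Dilworth truncation and can be computed in polynomial time [13, Theorem 1.6].

### A. Linear Combining

**Theorem 1.** Let Assumption 1 hold, let $d\le r_{\min}$, and let $\Lambda\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Over all finite powers and all calibrated $\rho$-zCDP linear-combining schemes,
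$$\inf\ \sup_{\text{databases}}\mathbb E\big[(\hat g-g)^\top\Lambda(\hat g-g)\big]=\frac{\Delta^2}{2\rho}\sum_{j=1}^d\lambda_j\kappa_j.\tag{1}$$
Under ordinary $\rho$-zCDP, the infimum is at most the right side of (1) and at least $2\rho/(e^{2\rho}-1)\ge1-\rho$ times it.

If $\Lambda$ has $k$ distinct eigenvalues, Algorithm 1 comes within $O(P^{-1/(2k+2)})$ of (1) as $P\to\infty$ with all other parameters fixed.

*Proof.* See Appendix B.

For $\Lambda=I$, the optimal error is $\bar\kappa(d)\mathcal E_c$. It depends on the channel only through the ranks $r(\mathcal B)$. The strengths of the links affect only the power needed to approach it.

### B. Arbitrary Protocols

Nonlinear protocols can carry several coordinates in one symbol. The next two theorems bound what this gains. Put
$$\Gamma=1+N^3P\max_{i,t}\|H_{i,t}\|^2/N_0.$$

**Theorem 2.** Let Assumption 1 hold.

(a) If $\rho\le d$ and every $K_i\ge\sqrt{d/\rho}$, then every $\rho$-zCDP protocol has error at least
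$$\frac{\mathcal E_c}{253}\max_{\mathcal P}|\mathcal P|\,\Gamma^{-\delta(\mathcal P)/(d|\mathcal P|)}\ \ge\ \frac{\mathcal E_c}{253}\,\bar\kappa\Big(\frac d{\ln\Gamma}\Big).$$

(b) Suppose that a protocol is unbiased and uses the databases only through the queries. If it is calibrated $\rho$-zCDP, its error is at least $c\,\mathcal E_c$ at every power. Under ordinary $\rho$-zCDP, this bound is multiplied by $2\rho/(e^{2\rho}-1)$.

*Proof.* See Appendix C.

**Theorem 3.** Let Assumption 1 hold, let $\rho\le d$, and put $b=\lceil23KN^2d/\sqrt\rho\,\rceil$. There is a constant $P_0$, depending only on the channel matrices and $N_0$, with the following property. If
$$P\ge\max\{P_0,b^{24}\}\quad\text{and}\quad m:=\Big\lceil\frac{8d\ln b}{\ln P}\Big\rceil\le r_{\min},$$
then some non-interactive $\rho$-zCDP protocol has error at most $18\,\bar\kappa(2m)\,\mathcal E_c$.

*Proof.* See Appendix D.

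Under the hypotheses of Theorems 2(a) and 3, the minimax error $\mathcal E^*$ over all protocols satisfies
$$\frac1{253}\,\bar\kappa\Big(\frac d{\ln\Gamma}\Big)\le\frac{\mathcal E^*}{\mathcal E_c}\le18\,\bar\kappa\Big(2\Big\lceil\frac{8d\ln b}{\ln P}\Big\rceil\Big).$$
On a fixed channel, $\ln\Gamma\sim\ln P$. Thus, for large $P$ and $d\ge\ln P$, the two arguments of $\bar\kappa$ differ by a factor $O(\ln b)$. Dividing the argument by an integer is the same as repeating the channel that many times, so this is a gap in bandwidth. We do not close it in general.

When $\bar\kappa(d)=c$ and $d\le r_{\min}$, no gap remains: Theorem 1 attains the bound of Theorem 2(b).

## IV. Learning with Inter-Cell Interference

Let there be $S$ single-antenna base stations. We call the channel *static with $R$ shared blocks* if $n=Rd$, $R\ge1$, and $H_{i,t}=h_i\in\mathbb R^S\setminus\{0\}$ for all $t$.

**Corollary 1.**

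1. If, on every symbol, the signal spaces of the scheduled users are linearly independent, then $c=N$.

For a static channel with $R$ shared blocks, the following hold.

2. If $R=1$, then $\bar\kappa(d)=\operatorname{rank}[h_1,\dots,h_N]$.
3. If $N>S$ and every $S$ of the vectors $h_i$ are independent, then $\varphi(j)=\max\{j,\ jN-n(N-S)\}$ for $j\le n$. In particular, $\bar\kappa(d)=\max\{1,\ N-R(N-S)\}$.
4. Suppose that each base station has a user heard only by it, that each user is heard by at most $\nu$ base stations, and that $R\ge\nu$. Join two base stations when they hear a common user. Then $\kappa_1=\dots=\kappa_d=c$, and $c$ is the number of connected components of this graph.

*Proof.* See Appendix E.

In [1], each block carries at most one user per cell. Under independent continuous fading, part 1 then applies almost surely. By Theorem 2, the factor $N$ is forced by that scheduling rule, whatever the bandwidth.

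Part 4 identifies the role of interference. Isolated cells cost a factor $S$. Arbitrarily weak interference that connects the cells removes this factor, given enough power.

Now let $f(w)=K^{-1}\sum_xl(w,x)$ be the average loss over all samples, with minimizer $w^*$ on a closed convex set $\mathcal W$.

**Assumption 2.** On $\mathcal W$, we have $\|\nabla l(w,x)\|\le L$ and $\mu I\preceq\nabla^2f(w)\preceq\beta I$, where $\mu>0$.

Each of $T$ rounds uses one copy of the channel. The server obtains $\hat g$ from Algorithm 1 with $\Lambda=I$ and budget $\rho/T$. It then projects $w-\hat g/(\beta K)$ onto $\mathcal W$.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $\rho\le d\le r_{\min}$ and $T=\lceil(\beta/\mu)\ln K\rceil$. For sufficiently large $P$, this procedure is $\rho$-zCDP and
$$\mathbb E\|w^{(T)}-w^*\|^2\le(7+3\ln K)\,\bar\kappa(d)\,\frac{dL^2}{\mu^2K^2\rho}.$$
If also every $K_i\ge\sqrt{d/\rho}$, there is a quadratic loss satisfying Assumption 2 for which every $\rho$-zCDP protocol on $T$ copies of the channel has worst-case error
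$$\mathbb E\|\hat w-w^*\|^2\ge\frac1{506}\,\bar\kappa\Big(\frac d{T\ln\Gamma}\Big)\frac{dL^2}{\mu^2K^2\rho}.$$

*Proof.* See Appendix F.

Since $\bar\kappa\ge c$ everywhere, the two bounds match within $O(\ln K)$ whenever $\bar\kappa(d)=c$. This includes parts 1 and 4 of Corollary 1.

## V. Algorithm Design

Each user may transmit arbitrarily strong noise in the directions that the combiner ignores. A generic combiner makes these masks hide as much as possible. The remaining directions need noise that does reach the output, and a determinant maximization decides who supplies it.

For a matrix $U$ with columns $u_1,u_2,\dots$, write
$$\mathcal K_i^j=\mathcal A_i\cap\{u_1,\dots,u_j\}^\perp,\qquad\mathcal K^j=\sum_i\mathcal K_i^j.$$

---

**Algorithm 1: Private aggregation with parameter $\theta\ge1$**

1. Rotate the coordinates so that $\Lambda$ is diagonal and nonincreasing. Group equal eigenvalues into levels $\ell\in[k]$ ending at $j_1<\dots<j_k=d$, and set $j_0=0$. A subscript $\ell$ selects the coordinates or columns of level $\ell$.
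2. Draw $U$ with $d$ independent standard Gaussian columns, and fix it.
3. For each user, choose $V_i$ with columns in $\mathcal A_i$ and $U^\top V_i=I$. Choose $F_i$ with $\operatorname{col}F_i=\mathcal K_i^d$.
4. For each level, put $q_\ell=\varphi(j_\ell)-\varphi(j_{\ell-1})$. Choose a linear map $Q_\ell$ from $\mathcal K^{j_{\ell-1}}$ onto $\mathbb R^{q_\ell}$ with kernel $\mathcal K^{j_\ell}$. Set $B_{i,\ell}=Q_\ell V_{i,\ell}$.
5. For each level, maximize $\ln\det\sum_iB_{i,\ell}\Sigma_{i,\ell}B_{i,\ell}^\top$ subject to $\Sigma_{i,\ell}\succeq0$ and $\sum_i\operatorname{tr}\Sigma_{i,\ell}=q_\ell$.
6. With private standard Gaussian vectors $\xi_{i,\ell}$, user $i$ produces the received signal
$$s_i=\sum_{\ell=1}^k\theta^\ell V_{i,\ell}\big(g_{i,\ell}+\sigma\Sigma_{i,\ell}^{1/2}\xi_{i,\ell}\big)+\theta^{k+1}\sigma F_i\xi_{i,k+1}.$$
7. The server outputs $\hat g_\ell=\theta^{-\ell}U_\ell^\top y$ for each level.

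---

Here $\sigma=(1+C_0/\theta)\Delta/\sqrt{2\rho}$, with the constant $C_0$ from Appendix B. The design needs only linear algebra and $k$ convex programs.

## VI. Numerical Examples

Take the network size of [1], with $S=7$ and $N=100$. For real channel vectors in general position, Corollary 1 gives the following high-power values.

| Schedule | Multiplier $\bar\kappa(d)$ |
|---|---|
| At most one user per cell on each block | 100 |
| One shared block | 7 |
| $R\ge99/93\approx1.065$ shared blocks | 1 |

With one shared block and $d=990$, we get $\kappa_j=1$ for $j\le930$ and $\kappa_j=100$ for $j>930$. The whole penalty can thus be placed on the 60 least important directions.

A smaller example shows the mechanism. Let $d=1$. Users 1 and 2 are heard only by base stations 1 and 2, respectively, and user 3 is heard by both. All gains are one. On two symbols, up to a common amplification, the users send
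$$(g_1+\sigma\xi_0,\ \omega\xi_1),\qquad(\omega\xi_2,\ g_2),\qquad(g_3+\omega\xi_3,\ -\omega\xi_3).$$
The first sample of base station 1 and the second sample of base station 2 add up to $g+\sigma\xi_0$. A unit change of any one query can be reproduced by shifting $(\xi_0,\dots,\xi_3)$ by a vector of squared norm at most $\sigma^{-2}+3\omega^{-2}$. For large $\omega$, one copy of the noise therefore protects both cells.

## VII. Conclusion

For honest users and colluding base stations, the high-power cost of calibrated privacy under unbiased linear combining is exactly the integer sequence $\kappa_j$. Under the hypotheses of Theorems 2(a) and 3, the same partition function governs all protocols, up to a constant in error and a logarithm in bandwidth. Overlap between the users' signal spaces, which scheduling usually avoids, is what lowers this cost. Finite power, colluding users, unequal privacy budgets and the logarithmic gap remain open.

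## Appendix

### A. Preliminary Lemmas

**Lemma 1** (Lovász [12]; see [13, Sections 5 and 7] for a complete proof). Let $\mathcal W_1,\dots,\mathcal W_N$ be nonzero subspaces of a Euclidean space. For almost every vector $u$,
$$\dim\sum_i(\mathcal W_i\cap u^\perp)=\min_{\mathcal P}\sum_{\mathcal B\in\mathcal P}\Big(\dim\sum_{i\in\mathcal B}\mathcal W_i-1\Big).$$

**Lemma 2.** Let the $u_j$ be independent standard Gaussian vectors. Almost surely, for all $j\le r_{\min}$,
$$\dim\mathcal K_i^j=r(\{i\})-j,\qquad\dim\mathcal K^j=r([N])-\varphi(j).$$

*Proof.* We show by induction on $j$ that, for every nonempty set $\mathcal X$ of users,
$$\dim\sum_{i\in\mathcal X}\mathcal K_i^j=\min_{\mathcal P}\sum_{\mathcal B\in\mathcal P}(r(\mathcal B)-j),\tag{2}$$
where $\mathcal P$ ranges over the partitions of $\mathcal X$. For $j=0$, this follows from the subadditivity of $r$.

For $j<r_{\min}$, the spaces $\mathcal K_i^j$ are nonzero. Lemma 1 and (2) express the next dimension as the minimum of
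$$\sum_{\mathcal B\in\mathcal P}(r(\mathcal B)-j)-|\mathcal Q|$$
over partitions $\mathcal Q$ of $\mathcal X$ and refinements $\mathcal P$ of $\mathcal Q$. For a given $\mathcal P$, the best choice is $\mathcal Q=\mathcal P$. This proves (2) for $j+1$. Finally, take $\mathcal X=\{i\}$ and $\mathcal X=[N]$. ∎

The next lemma is the Kiefer–Wolfowitz argument [14] with matrix weights.

**Lemma 3.** Suppose that the columns of $B_1,\dots,B_N$ span $\mathbb R^q$. Let $\Sigma_i\succeq0$ maximize $\det M$, where $M=\sum_iB_i\Sigma_iB_i^\top$, subject to $\sum_i\operatorname{tr}\Sigma_i=q$. Then $M\succ0$ and $B_i^\top M^{-1}B_i\preceq I$ for all $i$.

*Proof.* The feasible set is compact and convex, and it contains a point with $M\succ0$. Fix $i$ and a unit vector $a$. Move from the maximizer toward the feasible point that has $\Sigma_i=qaa^\top$ and all other weights zero. The derivative of $\ln\det M$ is $q\,a^\top B_i^\top M^{-1}B_ia-q$, and it must be nonpositive. ∎

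### B. Proof of Theorem 1

*Converse.* Rotate so that $\Lambda$ is diagonal and nonincreasing. Put $\gamma=2\rho/\Delta^2$ in the calibrated case and $\gamma=(e^{2\rho}-1)/\Delta^2$ in the ordinary case. Let $E_j$ be the total variance of the first $j$ coordinates of $\hat g$ when all queries are zero.

It suffices to prove $E_j\ge\varphi(j)/\gamma$ for every $j$. Indeed, with $\lambda_{d+1}=0$, summation by parts then bounds the weighted error from below by
$$\sum_j(\lambda_j-\lambda_{j+1})E_j\ge\gamma^{-1}\sum_j\lambda_j\kappa_j.$$

Fix $j$ and identify $\mathbb R^j$ with the first $j$ coordinates. For $\|v\|\le\Delta$, the queries $0$ and $v$ arise from the adjacent databases $(-v/2,v/2,0,\dots)$ and $(v/2,v/2,0,\dots)$.

Let $s_i\in\mathcal A_i$ be the signal of user $i$, and let $\tilde U$ consist of the first $j$ columns of $U$. By unbiasedness, changing $g_i$ from $0$ to $v\in\mathbb R^j$ changes $\mathbb E[\tilde U^\top s_i]$ by $v$. Hence $\tilde U^\top$ maps $\mathcal A_i$ onto $\mathbb R^j$.

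For every part $\mathcal B$, the space $\mathcal A_{\mathcal B}\cap\ker\tilde U^\top$ therefore has dimension $r(\mathcal B)-j$. It contains $\mathcal K_i^j$ for each $i\in\mathcal B$. So $\dim\mathcal K^j\le\sum_{\mathcal B\in\mathcal P}(r(\mathcal B)-j)$ for every partition, which gives
$$q:=r([N])-\dim\mathcal K^j\ge\varphi(j).$$

Let $Q$ map $\mathcal A_{[N]}$ linearly onto $\mathbb R^q$ with kernel $\mathcal K^j$. Since $Q$ vanishes on $\mathcal K_i^j$, there is a matrix $B_i$ with $Q=B_i\tilde U^\top$ on $\mathcal A_i$. The columns of all the $B_i$ together span $\mathbb R^q$.

The adversary can compute
$$Q\sum_is_i=\sum_iB_i\tilde U^\top s_i.$$
When all queries are zero, independence shows that this statistic has covariance $M=\sum_iB_i\Sigma_iB_i^\top$, where $\Sigma_i=\operatorname{Cov}(\tilde U^\top s_i)$. Changing $g_i$ to $v$ shifts its mean by $B_iv$.

Let $D_2$ be the order-two divergence of the new view from the old one. Cauchy–Schwarz, applied to the likelihood ratio, gives for every $a$
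$$(a^\top B_iv)^2\le(e^{D_2}-1)\,a^\top Ma.$$
Take $\|v\|=\Delta$ in the ordinary case, and let $v\to0$ in the calibrated case. In both cases we obtain $B_iB_i^\top\preceq\gamma M$. Thus $M\succ0$ and $B_i^\top M^{-1}B_i\preceq\gamma I$. Consequently,
$$\varphi(j)\le q=\operatorname{tr}(M^{-1}M)=\sum_i\operatorname{tr}\big(\Sigma_iB_i^\top M^{-1}B_i\big)\le\gamma\sum_i\operatorname{tr}\Sigma_i\le\gamma E_j.$$

*Achievability.* By Lemma 2, the matrices $V_i$ and the maps $Q_\ell$ in Algorithm 1 exist almost surely. Moreover,
$$\mathcal K_i^{j_{\ell-1}}=\mathcal K_i^{j_\ell}\oplus\operatorname{col}V_{i,\ell}.$$
Hence the columns of $B_{1,\ell},\dots,B_{N,\ell}$ span $\mathbb R^{q_\ell}$, and Lemma 3 applies at each level. Let $M_\ell$ be the optimal matrix.

Since $U^\top V_i=I$ and $U^\top F_i=0$, the output is unbiased. Its weighted error is
$$\sigma^2\sum_\ell\lambda_{j_\ell}q_\ell+O(\theta^{-2})=\sigma^2\sum_j\lambda_j\kappa_j+O(\theta^{-2}),\tag{3}$$
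where the last term comes from receiver noise.

For privacy, define
$$G_\ell=\big[V_{1,\ell}\Sigma_{1,\ell}^{1/2},\dots,V_{N,\ell}\Sigma_{N,\ell}^{1/2}\big]\quad(\ell\le k),\qquad G_{k+1}=[F_1,\dots,F_N].$$
The artificial noise in the received signal is $\sigma\sum_{\ell\le k+1}\theta^\ell G_\ell\xi_\ell$, where $\xi=(\xi_\ell)$ is standard Gaussian. We have $(Q_\ell G_\ell)(Q_\ell G_\ell)^\top=M_\ell\succ0$. Downward induction on $\ell$ therefore gives
$$\mathcal K^{j_\ell}=\sum_{\ell'>\ell}\operatorname{col}G_{\ell'}.\tag{4}$$

Let $g_i$ change by $v=(v_\ell)$. Put
$$a_\ell=(Q_\ell G_\ell)^\top M_\ell^{-1}B_{i,\ell}v_\ell,\qquad a_{k+1}=0.$$
Lemma 3 gives $\|a_\ell\|\le\|v_\ell\|$. Also $Q_\ell(V_{i,\ell}v_\ell-G_\ell a_\ell)=0$. By (4),
$$V_{i,\ell}v_\ell=G_\ell a_\ell+\sum_{\ell'>\ell}G_{\ell'}e_{\ell,\ell'},$$
where the vectors $e_{\ell,\ell'}$ can be chosen linear in $v_\ell$ and independent of $\theta$. The change in the received signal is then
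$$\sum_\ell\theta^\ell V_{i,\ell}v_\ell=\sum_{\ell'}\theta^{\ell'}G_{\ell'}\Big(a_{\ell'}+\sum_{\ell<\ell'}\theta^{\ell-\ell'}e_{\ell,\ell'}\Big).$$

The same change results from shifting $\xi$ by a vector of norm at most $(1+C_0/\theta)\|v\|/\sigma$. Here $C_0$ is independent of $\theta$, $i$ and $v$. Data processing now gives
$$D_\alpha\le\frac{\alpha(1+C_0/\theta)^2\|v\|^2}{2\sigma^2}=\frac{\alpha\rho\|v\|^2}{\Delta^2}.$$
The noisy samples are a post-processing of the noiseless ones, so the full view is calibrated $\rho$-zCDP.

The queries are bounded, so the power is $O(\theta^{2k+2})$. By (3), the error exceeds (1) by $O(1/\theta)$. ∎

### C. Proof of Theorem 2

Fix a partition with $p$ parts and overlap $\delta$. Write $s_{\mathcal B,t}=\sum_{i\in\mathcal B}H_{i,t}x_{i,t}$, and let $\mathcal A_{\mathcal B,t}=\sum_{i\in\mathcal B}\operatorname{col}H_{i,t}$.

We use the usual rectangle property. Suppose that the data and private randomness of different parts start out independent. Reveal a sequence of items, each a function of earlier items, fresh randomness and the variables of at most one part. Then the parts remain conditionally independent given the revealed items. This follows by induction, because each item multiplies the posterior by a factor that involves only one part.

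*Part (a).* The proof has three steps.

*Step 1: decoupling the parts.* Let $e_{\mathcal B,t}$ be independent isotropic Gaussian vectors on $\mathcal A_{\mathcal B,t}$, with variance $N_0/N$ per dimension. Their sum over the parts has covariance at most $N_0I$. We may therefore write $z_t=\sum_{\mathcal B}e_{\mathcal B,t}+z_t'$ with independent Gaussian $z_t'$.

Put $W_{\mathcal B,t}=s_{\mathcal B,t}+e_{\mathcal B,t}$. Let $\Pi$ consist of the public information, all $y_t$, and all sums $\sum_{\mathcal B}W_{\mathcal B,t}$. The adversary knows $z_t$ and can sample $\sum_{\mathcal B}e_{\mathcal B,t}$ conditionally on it. Hence $\Pi$ is $\rho$-zCDP.

The summation map on $\bigoplus_{\mathcal B}\mathcal A_{\mathcal B,t}$ has a kernel of some dimension $\delta_t$, and $\sum_t\delta_t=\delta$. Let $\zeta_t$ be the orthogonal projection of $(W_{\mathcal B,t})_{\mathcal B}$ onto this kernel. The pair $(\Pi,\zeta)$ determines every $W_{\mathcal B,t}$. By the rectangle property, the parts are conditionally independent given $(\Pi,\zeta)$ under any product prior.

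By isotropy, the noise in $\zeta_t$ is independent of $\sum_{\mathcal B}e_{\mathcal B,t}$. It is therefore independent of the data, of the signals and of $\Pi$. The signal in $\zeta_t$ has second moment at most $N^2P\max\|H_{i,t}\|^2$. The Gaussian capacity bound gives
$$I(\text{data};\zeta\mid\Pi)\le I(\text{data},\Pi;\zeta)\le\frac\delta2\ln\Gamma.\tag{5}$$

*Step 2: the prior.* Let $k_0=\lfloor\sqrt{d/\rho}\rfloor\ge\frac12\sqrt{d/\rho}$. Draw independent vectors $v_{\mathcal B}$ uniformly from $[-1,1]^d$. Give one user in each part $k_0$ samples equal to $Lv_{\mathcal B}/\sqrt d$, and set all other samples to zero.

Group privacy bounds the relative entropy caused by replacing $v_{\mathcal B}$ with zero by $k_0^2\rho\le d$. By independence,
$$I(v;\Pi)\le\sum_{\mathcal B}I\big(v_{\mathcal B};\Pi\mid(v_{\mathcal B'})_{\mathcal B'\ne\mathcal B}\big)\le pd.\tag{6}$$

*Step 3: the error.* Let $D=\mathbb E\|v-\mathbb E[v\mid\Pi,\zeta]\|^2$. The Gaussian maximum-entropy bound, (5) and (6) give
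$$\frac{pd}2\ln\frac{2\pi eD}{pd}\ge h(v\mid\Pi,\zeta)\ge pd(\ln2-1)-\frac\delta2\ln\Gamma.$$
Thus $D\ge2pd\,\Gamma^{-\delta/(pd)}/(\pi e^3)$.

By conditional independence, $D$ is also the minimum mean squared error for estimating $\sum_{\mathcal B}v_{\mathcal B}$ from $(\Pi,\zeta)$. Since $g=(k_0L/\sqrt d)\sum_{\mathcal B}v_{\mathcal B}$, the protocol has error at least
$$\frac{k_0^2L^2}dD\ge\frac{\mathcal E_c}{4\pi e^3}\,p\,\Gamma^{-\delta/(pd)}.$$
Finally, $4\pi e^3<253$ and $p\,\Gamma^{-\delta/(pd)}\ge p-(\delta/d)\ln\Gamma$.

*Part (b).* Take $\delta=0$ and $p=c$. The noiseless signals now determine every $s_{\mathcal B,t}$, so the rectangle property applies to the view itself.

Fix a unit vector $a$ and $\varepsilon\in(0,1]$. Let $\mathsf P_0$ be the law of the view when all queries are zero. Let $Z_{\mathcal B}$ be the likelihood ratio for changing one chosen query in $\mathcal B$ to $\varepsilon\Delta a$.

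Conditional independence under a product prior shows that changing the chosen queries in two distinct parts has likelihood ratio $Z_{\mathcal B}Z_{\mathcal B'}$. This product has mean one under $\mathsf P_0$. Hence the functions $Z_{\mathcal B}-1$ are orthogonal in $L^2(\mathsf P_0)$.

Under calibrated privacy, their squared norms are at most $e^{2\rho\varepsilon^2}-1$. By unbiasedness, each has inner product $\varepsilon\Delta$ with $a^\top\hat g$. Bessel's inequality gives
$$\mathbb E_0(a^\top\hat g)^2\ge\frac{c\,\varepsilon^2\Delta^2}{e^{2\rho\varepsilon^2}-1}.$$
Sum over an orthonormal basis and let $\varepsilon\to0$. Under ordinary privacy, use $\varepsilon=1$ instead. ∎

### D. Proof of Theorem 3

We use the discrete Gaussian on $\mathbb Z$ with parameter $\sigma_0^2$. It has mean zero and variance at most $\sigma_0^2$. Adding independent copies to an integer vector query of Euclidean sensitivity $\Delta_0$ gives $\Delta_0^2/(2\sigma_0^2)$-zCDP [22].

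*Geometry.* Choose $U$, $V_i$ and $F_i$ as in Algorithm 1, with $m$ in place of $d$. Let $\mathcal P$ attain $\varphi(m)$ and have $p$ parts. Then $\varphi(2m)\ge mp$, so $p\le2\bar\kappa(2m)$.

We have $\mathcal K^m\subseteq\sum_{\mathcal B}(\mathcal A_{\mathcal B}\cap\ker U^\top)$. By Lemma 2, the left side has dimension $\sum_{\mathcal B}(r(\mathcal B)-m)$, so the two spaces are equal. Choose a leader $i(\mathcal B)$ in each part. For $i\in\mathcal B$, the columns of $V_i-V_{i(\mathcal B)}$ then lie in $\mathcal K^m$.

*Encoding.* Put
$$\eta=\frac\Delta{N\sqrt d},\qquad\sigma_0^2=\frac{4N^2d}\rho,\qquad J=\lceil d/m\rceil.$$
User $i$ rounds $g_i/\eta$ to a nearest vector $a_i\in\mathbb Z^d$. This query has sensitivity at most $2N\sqrt d$. Each leader draws a discrete Gaussian vector $n_{\mathcal B}$. Let $\tilde a_i=a_i+n_{\mathcal B}$ for leaders and $\tilde a_i=a_i$ otherwise.

Let $\Psi:\mathbb Z^d\to\mathbb Z^m$ pack groups of at most $J$ coordinates as base-$b$ digits. It is linear, has norm at most $2b^{J-1}$, and is injective on vectors with entries in $(-b/2,b/2)$. With a private standard Gaussian vector $\xi_i$, user $i$ produces
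$$s_i=A\,(V_i\Psi\tilde a_i+\omega F_i\xi_i).$$
Below, $C_1$ and $C_2$ depend only on the channel and $N_0$. They can be chosen uniformly over the finitely many possible values of $m$.

*Privacy.* The noiseless signal divided by $A$ equals
$$\sum_{\mathcal B}V_{i(\mathcal B)}\Psi\Big(n_{\mathcal B}+\sum_{i\in\mathcal B}a_i\Big)+\Big[\sum_{\mathcal B}\sum_{i\in\mathcal B}(V_i-V_{i(\mathcal B)})\Psi a_i+\omega\sum_iF_i\xi_i\Big].$$
The first term is a post-processing of a $\rho/2$-zCDP discrete Gaussian mechanism. The bracket is an independent Gaussian mechanism on $\mathcal K^m$. An adjacent change moves $\Psi a_i$ by at most $b^J$, so the bracket is $\rho/2$-zCDP for $\omega=C_1b^{J+1}$. Composition gives $\rho$-zCDP.

*Accuracy.* The server rounds $U^\top y/A$ to integers, unpacks the digits and multiplies by $\eta$. It then projects onto the ball of radius $KL$, which contains $g$. If unpacking is impossible, it outputs zero.

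For $A=C_2K$, Chebyshev's inequality bounds the probability of a rounding failure by $1/(8K^2)$. The entries of $\sum_ia_i$ are at most $KN\sqrt d\le b/4$ in absolute value. Also,
$$\Pr\Big(\Big\|\sum_{\mathcal B}n_{\mathcal B}\Big\|\ge\frac b4\Big)\le\frac{16pd\sigma_0^2}{b^2}\le\frac1{8K^2}.$$
Decoding therefore fails with probability at most $1/(4K^2)$, and failures add at most $\Delta^2/4$ to the error. Quantization adds at most $\Delta^2/4$. The discrete noise adds at most $\eta^2pd\sigma_0^2=8p\mathcal E_c$.

Since $\rho\le d$, we have $\Delta^2/2\le\mathcal E_c$. The total is at most $9p\mathcal E_c\le18\bar\kappa(2m)\mathcal E_c$.

*Power.* We have $\mathbb E\|\tilde a_i\|^2\le b^2$ and $K\le b$. The power is thus at most $C_3b^{2J+4}\le C_3b^{2d/m+6}$, where $C_3$ depends only on the channel and $N_0$. With $P_0=C_3^2$, the hypotheses give
$$C_3\le P^{1/2},\qquad b^6\le P^{1/4},\qquad b^{2d/m}\le P^{1/4}.$$
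The power constraint is therefore met. ∎

### E. Proof of Corollary 1

In part 1, the partition into singletons has zero overlap.

For a static channel, $r(\mathcal B)=n\operatorname{rk}(\mathcal B)$, where $\operatorname{rk}$ is the rank of the vectors $h_i$ with $i\in\mathcal B$. In part 2,
$$\bar\kappa(d)=\operatorname{rk}([N])-\min_{\mathcal P}\sum_{\mathcal B}(\operatorname{rk}(\mathcal B)-1).$$
The minimum is zero and is attained by singletons.

In part 3,
$$j|\mathcal P|-\delta(\mathcal P)=nS-\sum_{\mathcal B}\big(n\min\{|\mathcal B|,S\}-j\big),$$
and every summand is nonnegative. If some part has at least $S$ users, the expression is at most $j$. Otherwise each summand is at least $|\mathcal B|(n-j)$, and the expression is at most $nS-N(n-j)$. The one-part partition and the singleton partition attain these two values.

In part 4, let the graph have $c'$ components. Grouping the users by component gives zero overlap, so $c\ge c'$. We claim that every partition satisfies
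$$|\mathcal P|\le c'+\nu\,\delta(\mathcal P)/n.\tag{7}$$
Since $n\ge\nu d$, this gives $\varphi(d)\le dc'$. As every $\kappa_j\ge c\ge c'$, the result follows.

To prove (7), select for each base station one user heard only by it. Every other user forms a circuit, meaning a minimal dependent set, with the selected users of the stations that hear it. These circuits have at most $\nu+1$ elements, and they link the users into $c'$ components.

Grow a union $\mathcal X$ of parts, starting from the empty set. If one of these circuits meets both $\mathcal X$ and its complement, add all parts that it meets. Otherwise add any one new part.

A step of the second kind occurs only when $\mathcal X$ is a proper union of components. There are thus at most $c'$ such steps.

A step of the first kind adds at most $\nu$ parts. The circuit supplies a nonzero vector in the intersection of the span of $\mathcal X$ with the span of the new parts. Hence the step increases
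$$\sum_{\mathcal B\subseteq\mathcal X}\operatorname{rk}(\mathcal B)-\operatorname{rk}(\mathcal X)$$
by at least one. This quantity never decreases, and it ends at $\delta(\mathcal P)/n$. This proves (7). ∎

### F. Proof of Theorem 4

Privacy follows by composition. By Theorem 1, for large $P$, the estimate $\hat g/K$ of $\nabla f$ is conditionally unbiased with total variance at most
$$\mathsf V=\frac{3\bar\kappa(d)\,dL^2T}{K^2\rho}.$$
The map $w\mapsto w-\nabla f(w)/\beta$ contracts by the factor $1-\mu/\beta$. Projection is nonexpansive, and the noiseless projected step fixes $w^*$. Therefore
$$\mathbb E\|w^{(\tau+1)}-w^*\|^2\le(1-\mu/\beta)^2\,\mathbb E\|w^{(\tau)}-w^*\|^2+\mathsf V/\beta^2.$$
Assumption 2 bounds the diameter of $\mathcal W$ by $2L/\mu$. After $T$ rounds, the error is at most
$$\frac{4L^2}{\mu^2K^2}+\frac{\mathsf V}{\mu\beta}.$$
Using $\rho\le d$ and $T\le(\beta/\mu)(1+\ln K)$ gives the upper bound.

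For the lower bound, take $l(w,x)=\frac\mu2\|w-x\|^2$. Let $\mathcal W$ be the ball of radius $L/(2\mu)$, and let the samples range over the same ball. Then $Kw^*$ is the sum of the samples. Apply Theorem 2(a) to $K\hat w$, with $L/(2\mu)$ in place of $L$ and every overlap multiplied by $T$. ∎
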